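\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\bullet$}
\newcommand{\wt}{\widetilde}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Covering Crossing Supermodular Functions by Simple Bigraphs:\\
Degree Constraints and Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an intersecting supermodular function $p_T$, B\'erczi and Frank characterized the degree constraints that can be met by a simple bipartite graph $G=(S,T;E)$ in which every $Z\subseteq T$ has at least $p_T(Z)$ neighbours. We show that if the degrees in $S$ are required to be at least $\delta$, then their characterization remains valid when the supermodular inequality is assumed only for intersecting pairs whose union misses at least $\delta-1$ elements of $T$. The case $\delta=2$ is that of crossing supermodular functions. The threshold is sharp: with $\delta$ in place of $\delta-1$ the problem is {\bf NP}-complete. The theorem is proved more generally for skew-supermodular functions, with a matroid on $S$ and an initial graph to be augmented. As an application, we characterize the upper and lower degree bounds that can be met by a simple $k$-node-connected digraph, a problem left open by B\'erczi and Frank even for $k=1$.
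\end{abstract}

\section{Introduction}

Theorems on supermodular functions come in several strengths, according to the pairs of sets for which the supermodular inequality is assumed. Intersecting supermodular functions describe rooted connectivity. Global connectivity calls for crossing supermodular functions, where nothing is assumed about two sets whose union is the ground-set. Both the submodular flows of Edmonds and Giles \cite{EG} and the arc-covering theorem of Frank and Jord\'an \cite{FJ} work at this level. Local edge-connectivity requirements in undirected graphs lead to another relaxation, the skew-supermodular functions.

Less is known when the graph to be found must be simple and obey degree constraints. The basic result here is due to B\'erczi and Frank \cite{BF1}. A bipartite graph (bigraph) $G=(S,T;E)$ covers a set-function $p_T$ if each $Z\subseteq T$ has at least $p_T(Z)$ neighbours. For positively intersecting supermodular $p_T$, they characterized the existence of a simple bigraph that covers $p_T$ and satisfies upper and lower bounds on its degrees and its edge-number. They derived from this a theorem on disjoint branchings of prescribed sizes and a degree-constrained form of Ryser's term rank theorem \cite{Ryser}.

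In a second paper \cite{BF2}, the same authors extended the case of exactly prescribed degrees by allowing a matroid on $S$ and an initial bigraph, still for intersecting supermodular $p_T$. A version with degree bounds was announced there, but we know of no published proof. In a third paper \cite{BF3}, they characterized the degree sequences of simple $k$-node-connected digraphs by a separate argument. They posed the problem with upper and lower degree bounds as open, even for $k=1$. The results on branchings were developed further by Gao and Yang \cite{GY}, who bound the total number of roots in groups of branchings, and by Hoppenot, Martin, and Szigeti \cite{HMS}, who treat hypergraphs and undirected counterparts. For skew-supermodular $p_T$ and prescribed degrees in $T$, covers were constructed in the language of hypergraphs by Szigeti \cite{Sz}. Bern\'ath and Kir\'aly \cite{BK} showed that the degrees in $S$ can be made nearly equal; see also \cite{BCKK}.

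The goal of this paper is to show that the theorem of B\'erczi and Frank needs much less supermodularity than it assumes, and that the amount needed is governed by the minimum degree. Suppose that all degrees in $S$ are required to be at least $\delta$. We prove that \emph{their conditions remain sufficient if the supermodular inequality is assumed only for intersecting pairs whose union misses at least $\delta-1$ elements of $T$} (Corollary \ref{cor:main}). For $\delta\le1$ this is the original theorem, and for $\delta=2$ it is its extension to crossing supermodular functions. Even for these pairs, skew-supermodularity is enough. The main result, Theorem \ref{thm:main}, also incorporates a matroid and an initial bigraph. It thus contains the main theorems of \cite{BF1} and \cite{BF2}, and it applies to the node-connectivity problems of \cite{BF3}.

The number $\delta-1$ cannot be increased. When $p_T$ is given by a list of its positive values, our theorem yields a polynomial algorithm (Theorem \ref{thm:alg}). If $\delta-1$ is replaced by $\delta$, the problem becomes {\bf NP}-complete for every $\delta\geq1$ (Theorem \ref{thm:np}).

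There are two applications. The first uses $\delta=k+1$ and solves the open problem of \cite{BF3} for every $k$, along with its augmentation version (Theorems \ref{thm:aug} and \ref{thm:syn}). The second uses skew-supermodularity. It determines the possible hyperedge sizes when the local edge-connectivity of a hypergraph is augmented by a minimum number of hyperedges (Theorem \ref{thm:hyp}).

The proofs in \cite{BF1,BF2,BF3} are reductions to the theorem of Frank and Jord\'an. We argue directly, because under the present hypothesis some overlapping constraints cannot be uncrossed. The new step trades such a pair for a degree constraint. From the proof in \cite{FJ} we borrow the idea of adding up one dual solution for each edge, uncrossing, and splitting the result into antichains. From \cite{BF1} we borrow the passage from exact degrees to degree bounds through a master base-polyhedron. Both the characterization for exact degrees and the submodularity behind this polyhedron will follow from a single lemma.

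\subsection{Notions and notation}

We follow the notation of \cite{BF1}. Throughout, $S$ and $T$ are disjoint non-empty finite sets and $V:=S\cup T$. We write $x^+:=\max\{x,0\}$. For a function $m$ and a set or family $X$ of its arguments, $\wt m(X)$ is the sum of the values of $m$ over $X$. Families are finite and may have repeated members. A {\bf subpartition} is a possibly empty family of disjoint non-empty sets. In a bigraph $G=(S,T;E)$, we denote by $\Gamma_G(Z)$ the set of neighbours of $Z\subseteq T$, by $d_G(v)$ the degree of $v$, and by $d_G(X,Y)$ the number of edges between $X\subseteq S$ and $Y\subseteq T$.

A {\bf degree-specification} is a function $m=(m_S,m_T):V\to{\bf Z}_+$ with $\wt m_S(S)=\wt m_T(T)$. This sum is denoted by $\gamma$. A bigraph {\bf fits} $m$ if its degree function is $m$. By {\bf bounds} $(f,g,\alpha,\beta)$ we mean functions $f=(f_S,f_T)$ and $g=(g_S,g_T)$ from $V$ to ${\bf Z}_+$ with $f\le g$, together with integers $\alpha\le\beta$. A bigraph $G=(S,T;E)$ {\bf meets} the bounds if $f\le d_G\le g$ and $\alpha\le|E|\le\beta$.

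The set-function $p_T$ on $T$ is always integer-valued, with $p_T(\emptyset)=0$. We consider the inequalities
\begin{align}
p_T(Z)+p_T(Z')&\le p_T(Z\cap Z')+p_T(Z\cup Z'),\label{eq:super}\\
p_T(Z)+p_T(Z')&\le p_T(Z-Z')+p_T(Z'-Z).\label{eq:nega}
\end{align}
For an integer $\ell$, call $Z,Z'\subseteq T$ {\bf $\ell$-crossing} if $Z\cap Z'$, $Z-Z'$, $Z'-Z$ are non-empty and $|T-(Z\cup Z')|\ge\ell$. The function $p_T$ is {\bf positively $\ell$-crossing supermodular} if \eqref{eq:super} holds for every $\ell$-crossing pair with $p_T(Z)>0$ and $p_T(Z')>0$. It is {\bf positively $\ell$-crossing skew-supermodular} if every such pair satisfies at least one of \eqref{eq:super} and \eqref{eq:nega}. These requirements weaken as $\ell$ grows. For $\ell\le0$ one says {\bf intersecting} in place of $\ell$-crossing, and for $\ell=1$ one says {\bf crossing}.

\section{Background results}

\subsection{Covering intersecting supermodular functions}

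Given bounds $(f,g,\alpha,\beta)$ and sets $X\subseteq S$, $Y\subseteq T$, let
\begin{equation}\label{eq:theta}
\begin{split}
\theta(X,Y):=\min\{\ &\wt g_S(S-X)-\wt f_T(Y),\qquad \wt g_T(T-Y)-\wt f_S(X),\\
&\wt g_S(S-X)+\wt g_T(T-Y)-\alpha,\qquad \beta-\wt f_S(X)-\wt f_T(Y)\ \}.
\end{split}
\end{equation}
Since $f\le g$, adding a node $v$ to $X$ or to $Y$ decreases each of the four terms by at least $f(v)$. Hence
\begin{equation}\label{eq:mono}
\theta(X',Y')+\wt f_S(X'-X)+\wt f_T(Y'-Y)\le\theta(X,Y)\quad\text{for }X\subseteq X',\ Y\subseteq Y'.
\end{equation}
In this notation, the main results of \cite{BF1} read as follows.

\begin{theorem}[B\'erczi and Frank]\label{thm:BF}
Let $p_T\le|S|$ be positively intersecting supermodular.

\noindent{\bf (A)} A simple bigraph covering $p_T$ and fitting a degree-specification $m$ exists if and only if
\begin{equation}\label{eq:BFA}
\wt m_S(X)+\wt m_T(Y)-|X||Y|+\wt p_T(\cT)-|\cT||X|\le\gamma
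\end{equation}
for all $X\subseteq S$, $Y\subseteq T$ and all subpartitions $\cT$ of $T-Y$.

\noindent{\bf (B)} A simple bigraph covering $p_T$ and meeting the bounds $(f,g,\alpha,\beta)$ exists if and only if, for all such $X,Y,\cT$,
\begin{equation}\label{eq:BFB}
\wt p_T(\cT)-|\cT||X|-|X||Y|\le\theta(X,Y).
\end{equation}
\end{theorem}

By optimizing over $X$, as in \cite{BF1}, condition \eqref{eq:BFA} can be rewritten as
\begin{equation}\label{eq:minform}
\wt m_T(Y)+\wt p_T(\cT)\le\sum_{s\in S}\min\{m_S(s),\,|Y|+|\cT|\}.
\end{equation}

\subsection{Base-polyhedra}

Let $b$ be an integer-valued function on the subsets of $V$ which is submodular on all pairs and has $b(\emptyset)=b(V)=0$. Its {\bf base-polyhedron} is ${\bf B}(b):=\{y\in{\bf R}^V:\ \wt y\le b,\ \wt y(V)=0\}$. The next statement combines the standard theorems on intersecting a generalized polymatroid with a box, projecting it, and intersecting it with a plank. See \cite{FT} or \cite[Chapter 14]{Fbook}; these theorems are also collected in \cite[Sections 4 and 5.1]{BF1}.

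\begin{theorem}\label{thm:gpol}
Let $f'\le g'$ be integral vectors on $V$ and let $\alpha\le\beta$ be integers. The polyhedron ${\bf B}(b)$ has an integral element $y$ with $f'\le y\le g'$ and $\alpha\le\wt y(S)\le\beta$ if and only if, for every $U\subseteq V$, the value $b(U)$ is at least each of
\[
-\wt{g'}(V-U),\qquad \wt{f'}(U),\qquad \alpha+\wt{f'}(U\cap T)-\wt{g'}(S-U),\qquad -\beta+\wt{f'}(U\cap S)-\wt{g'}(T-U).
\]
\end{theorem}

\section{Simple degree-specified bigraphs covering crossing functions}\label{sec:spec}

In Sections \ref{sec:spec}--\ref{sec:bounds} we use the matroidal augmentation model of \cite{BF2}. We are given a simple bigraph $H_0=(S,T;F_0)$, whose bipartite complement is denoted by $G_0=(S,T;E_0)$, and a matroid on $S$ with rank function $r_S$. A subgraph $G=(S,T;E)$ of $G_0$ is a {\bf cover} if
\[
r_S(\Gamma_{G+H_0}(Z))\ge p_T(Z)\quad\text{for every }Z\subseteq T.
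\]
In the {\bf basic case}, where $F_0=\emptyset$ and the matroid is free, the covers are the simple bigraphs covering $p_T$. We assume $p_T\le r_S(S)$, as otherwise there is no cover. We are also given an integer $\delta\ge0$ such that
\begin{equation}\label{eq:hyp}
p_T\text{ is positively $(\delta-1)$-crossing skew-supermodular.}
\end{equation}
A function $w:S\to{\bf Z}_+$ is {\bf admissible} if
\[
w(s)+d_{H_0}(s)\ge\delta\quad\text{for every }s\in S,
\]
and {\bf strongly admissible} if, in addition, $w\ge\delta-1$. For $\delta=0$ every $w$ is strongly admissible. The two notions coincide if $d_{H_0}(s)\le1$ for all $s\in S$, in particular in the basic case.

\subsection{Blocks and patterns}

A {\bf block} is a pair $B=(A,Z)$ of a {\bf tail} $A\subseteq S$ and a {\bf head} $Z\subseteq T$ with $d_{H_0}(A,Z)=0$. Its {\bf edges} are the elements of $A\times Z\subseteq E_0$, and its {\bf demand} is
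\[
h(A,Z):=p_T(Z)-r_S(S-A).
\]
Deleting a node from the tail decreases the demand by 0 or 1. A block of positive demand has a non-empty tail and a non-empty head, and $p_T$ is positive on its head. The {\bf size} of a family of blocks is the sum of $1+|A|+|Z|$ over its members.

A {\bf pattern} is a triple $P=(X,Y,\cB)$, where $X\subseteq S$, $Y\subseteq T$, and $\cB$ is a family of pairwise edge-disjoint blocks with tails in $S-X$ and heads in $T-Y$. Its {\bf value} is
\[
\sigma(P):=\wt h(\cB)-d_{G_0}(X,Y).
\]
The pattern {\bf uses} an edge of $G_0$ if this edge has an end-node in $X\cup Y$ or belongs to a member of $\cB$. The families $\cB$ play the role of the independent families of \cite{FJ,BF3}. We call $P$ {\bf plain} if $\cB=\{(S-X-\Gamma_{H_0}(Z),Z):Z\in\cT\}$ for a subpartition $\cT$ of $T-Y$. Then
\begin{equation}\label{eq:plain}
\sigma(P)=\sum_{Z\in\cT}\big[p_T(Z)-r_S(X\cup\Gamma_{H_0}(Z))\big]-d_{G_0}(X,Y),
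\end{equation}
which in the basic case is the left-hand side of \eqref{eq:BFB}.

A {\bf fractional cover} is a vector $x\in[0,1]^{E_0}$ with $\wt x(A\times Z)\ge h(A,Z)$ for every block $(A,Z)$. Let $d_x(v)$ be the sum of $x$ over the edges at $v$.

\begin{lemma}\label{lem:nec}
A subgraph of $G_0$ is a cover if and only if its incidence vector is a fractional cover. Every fractional cover $x$ and every pattern $P=(X,Y,\cB)$ satisfy
\begin{equation}\label{eq:nec}
\sigma(P)\le\wt x(E_0)-\wt d_x(X)-\wt d_x(Y).
\end{equation}
\end{lemma}

\begin{proof}
If $G$ is a cover and $(A,Z)$ is a block, then
\[
p_T(Z)\le r_S(\Gamma_{G+H_0}(Z))\le r_S(S-A)+|A\cap\Gamma_G(Z)|\le r_S(S-A)+d_G(A,Z).
\]
For the converse, use the block $(S-\Gamma_{G+H_0}(Z),Z)$, which contains no edge of $G$. To see \eqref{eq:nec}, note that the edges with an end-node in $X\cup Y$ have total $x$-value at least $\wt d_x(X)+\wt d_x(Y)-d_{G_0}(X,Y)$, and the remaining edges have total $x$-value at least $\wt h(\cB)$.
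\end{proof}

\subsection{Uncrossing patterns}

For $w:S\to{\bf Z}_+$, $X\subseteq S$ and $Y\subseteq T$, define
\begin{equation}\label{eq:pi}
\pi_w(X,Y):=\max\{\wt w(X'-X)+\sigma(P):\ P=(X',Y,\cB)\text{ a pattern},\ X'\supseteq X\}.
\end{equation}
The maximum exists since a block without edges has non-positive demand. The following lemma is our main tool.

\begin{lemma}\label{lem:key}
Let $w$ be admissible, let $N\ge0$ be an integer, and let $P_j=(X_j,Y_j,\cB_j)$ $(j=1,\dots,K)$ be patterns. Put $a(s):=|\{j:s\in X_j\}|$ and $c(t):=|\{j:t\in Y_j\}|$. Suppose that $a\le N$, $c\le N$, and that each edge of $G_0$ is used by at most $N$ of the patterns. Then
\[
\sum_{j=1}^K\sigma(P_j)\le\sum_{i=1}^N\pi_w(X^i,Y^i),
\]
where $X^i:=\{s\in S:a(s)>N-i\}$ and $Y^i:=\{t\in T:c(t)\ge i\}$.
\end{lemma}

\begin{proof}
A {\bf state} is a pair $(a',\cB)$, where $a':S\to{\bf Z}$ satisfies $a\le a'\le N$ and $\cB$ is an arbitrary family of blocks. The {\bf load} of an edge $st\in E_0$ in this state is
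\[
\lambda(st):=a'(s)+c(t)+(\text{the number of members of $\cB$ containing }st).
\]
Let
\[
\Phi(a',\cB):=\sum_{s\in S}w(s)\,(a'(s)-a(s))+\wt h(\cB)-\sum_{e\in E_0}(\lambda(e)-N)^+.
\]
We refer to the last sum as the {\bf penalty}. Call a state {\bf good} if $\Phi\ge\sum_j\sigma(P_j)$.

Consider first the state formed by $a$ and the union, with multiplicities, of the families $\cB_j$. The pattern $P_j$ contributes 2 to the load of an edge between $X_j$ and $Y_j$, it contributes 1 to the other edges it uses, and 0 to the rest. Hence $(\lambda(e)-N)^+$ is at most the number of indices $j$ for which $e$ joins $X_j$ and $Y_j$. The penalty is therefore at most $\sum_jd_{G_0}(X_j,Y_j)$, and this state is good.

Choose a good state $(a',\cB)$ so that
\begin{itemize}
\item[(i)] $\wt{a'}(S)$ is maximum;
\item[(ii)] subject to (i), the size of $\cB$ is minimum;
\item[(iii)] subject to (i) and (ii), $\sum[(|S-A|+|Z|)^2:(A,Z)\in\cB]$ is maximum.
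\end{itemize}

\begin{claim}\label{cl:load}
Every member of $\cB$ has positive demand, and each of its edges has load at most $N$.
\end{claim}

\begin{proof}
Omitting a member of non-positive demand does not decrease $\Phi$. If $(A,Z)\in\cB$ has an edge $st$ with $\lambda(st)>N$, then deleting $s$ from $A$ decreases the demand by at most 1 and the penalty by at least 1. In both cases (ii) is contradicted.
\end{proof}

Write $(A,Z)\preceq(A',Z')$ if $A\supseteq A'$ and $Z\subseteq Z'$.

\begin{claim}\label{cl:comp}
Two members of $\cB$ with a common edge are comparable under $\preceq$.
\end{claim}

\begin{proof}
Suppose that the incomparable members $(A,Z)$ and $(A',Z')$ share the edge $st$.

\smallskip\noindent{\bf Case 1:} \eqref{eq:super} holds for $Z,Z'$. Replace the two members by $(A\cup A',Z\cap Z')$ and $(A\cap A',Z\cup Z')$. No element of $S\times T$ lies in more of the new pairs than of the old ones, so the new pairs are blocks and no load increases. By \eqref{eq:super} and the submodularity of $r_S$, the total demand does not decrease. The size is unchanged. The incomparable sets $(S-A)\cup Z$ and $(S-A')\cup Z'$ are replaced by their intersection and union, so the sum in (iii) increases, a contradiction.

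\smallskip\noindent{\bf Case 2:} \eqref{eq:nega} holds for $Z,Z'$. Replace the two members by $(A,Z-Z')$ and $(A',Z'-Z)$. No load increases, the total demand does not decrease, and the size drops because $t\in Z\cap Z'$. This contradicts (ii).

\smallskip\noindent{\bf Case 3:} neither inequality holds. The sets $Z$ and $Z'$ intersect, they have positive $p_T$-values, and neither includes the other since \eqref{eq:super} fails. By \eqref{eq:hyp}, the set $R:=T-(Z\cup Z')$ has at most $\delta-2$ elements. As $s\in A\cap A'$, all neighbours of $s$ in $H_0$ lie in $R$. By admissibility, the number of edges of $G_0$ between $s$ and $R$ is
\[
|R|-d_{H_0}(s)\le\delta-2-d_{H_0}(s)\le w(s)-2.
\]
Increase $a'(s)$ by 1 and delete $s$ from both $A$ and $A'$. We obtain a state, because $a'(s)+2\le\lambda(st)\le N$ held before the change. The first term of $\Phi$ grows by $w(s)$, and the total demand drops by at most 2. The load increases only on the edges between $s$ and $R$, and there by 1, so the penalty grows by at most $w(s)-2$. Thus the new state is good, contradicting (i).
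\end{proof}

By ordering the copies of each block linearly, we turn $\preceq$ into a strict partial order $\prec$ on the members of $\cB$. We now use a weighted form of Mirsky's partition into antichains \cite{Mirsky}. Define the {\bf level} of $B\in\cB$ as the maximum of $c(t)+q$ over all chains $B_1\prec\dots\prec B_q=B$ in $\cB$ and all nodes $t$ in the head of $B_1$. If $B\prec B'$, then $B'$ has a higher level than $B$. By Claim \ref{cl:comp}, the family $\cB^i$ of members of level $i$ consists of edge-disjoint blocks.

Let $\widehat X^i:=\{s\in S:a'(s)>N-i\}\supseteq X^i$, and let $B=(A,Z)$ have level $i$. The one-element chain shows that $c(t)<i$ for every $t\in Z$. Hence $i\ge1$ and $Z\subseteq T-Y^i$. Take a chain $B_1\prec\dots\prec B_q=B$ and a node $t$ in the head of $B_1$ with $c(t)+q=i$. For each $s\in A$, the edge $st$ belongs to every member of the chain, so Claim \ref{cl:load} gives $a'(s)+i\le\lambda(st)\le N$. Hence $i\le N$ and $A\subseteq S-\widehat X^i$. It follows that $\cB^1,\dots,\cB^N$ partition $\cB$ and that each $(\widehat X^i,Y^i,\cB^i)$ is a pattern.

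A node $s$ lies in $\widehat X^i-X^i$ for exactly $a'(s)-a(s)$ indices $i\in\{1,\dots,N\}$. An edge $st\in E_0$ joins $\widehat X^i$ and $Y^i$ precisely if $N-a'(s)<i\le c(t)$, and this happens for $(a'(s)+c(t)-N)^+\le(\lambda(st)-N)^+$ indices. Therefore
\[
\sum_{i=1}^N\pi_w(X^i,Y^i)\ge\sum_{i=1}^N\big[\wt w(\widehat X^i-X^i)+\wt h(\cB^i)-d_{G_0}(\widehat X^i,Y^i)\big]\ge\Phi(a',\cB)\ge\sum_{j=1}^K\sigma(P_j).\qedhere
\]
\end{proof}

\subsection{Exact degrees}

\begin{theorem}\label{thm:spec}
Assume \eqref{eq:hyp}, and let $m$ be a degree-specification with $m_S$ admissible. There is a cover fitting $m$ if and only if
\begin{equation}\label{eq:spec}
\wt m_S(X)+\wt m_T(Y)+\sigma(P)\le\gamma\quad\text{for every pattern }P=(X,Y,\cB).
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:nec}.

Sufficiency is proved by induction on $\gamma$, for all $H_0$ simultaneously. If $\gamma=0$, apply \eqref{eq:spec} with $X=Y=\emptyset$ and the single block $(S-\Gamma_{H_0}(Z),Z)$. This gives $p_T(Z)\le r_S(\Gamma_{H_0}(Z))$ for every $Z$, so the edgeless bigraph is a cover.

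Let $\gamma>0$. The patterns $(\{s\},T,\emptyset)$ and $(S,\{t\},\emptyset)$ show that $m(v)\le d_{G_0}(v)$ for all $v\in V$. In particular, $K:=|E_0|\ge1$. Call a pattern {\bf tight} if it satisfies \eqref{eq:spec} with equality.

\begin{claim}
Some edge of $G_0$ is used by every tight pattern.
\end{claim}

\begin{proof}
Suppose that for each $e\in E_0$ there is a tight pattern $P_e=(X_e,Y_e,\cB_e)$ not using $e$. An isolated node of $G_0$ has $m$-value zero, so it can be deleted from $X_e\cup Y_e$ without destroying tightness. After these deletions every node $v$ lies in at most $K-1$ of the sets $X_e\cup Y_e$, since $v\notin X_e\cup Y_e$ when $e$ is incident to $v$. Thus Lemma \ref{lem:key} applies with $w=m_S$ and $N=K-1$.

Each node occurs in the sets $X^i\cup Y^i$ exactly as often as in the sets $X_e\cup Y_e$. Moreover, \eqref{eq:spec} implies $\wt m_S(X)+\wt m_T(Y)+\pi_{m_S}(X,Y)\le\gamma$ for all $X$ and $Y$. Consequently,
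\[
K\gamma=\sum_{e\in E_0}\big[\wt m(X_e\cup Y_e)+\sigma(P_e)\big]\le\sum_{i=1}^{K-1}\big[\wt m(X^i\cup Y^i)+\pi_{m_S}(X^i,Y^i)\big]\le(K-1)\gamma,
\]
contradicting $\gamma>0$.
\end{proof}

Let $e=st$ be such an edge. The patterns $(S-s,\emptyset,\emptyset)$ and $(\emptyset,T-t,\emptyset)$ do not use $e$, so they are not tight. This means that $m_S(s)$ and $m_T(t)$ are positive. Move $e$ from $G_0$ to $H_0$, and decrease both $m_S(s)$ and $m_T(t)$ by 1. The sums $m_S+d_{H_0}$ do not change, so admissibility is preserved.

A pattern $P=(X,Y,\cB)$ of the new instance is a pattern of the old one in which no block contains $e$. If $e$ has one end-node in $X\cup Y$, the left-hand side of \eqref{eq:spec} has dropped by 1. If it has two, then $\wt m(X\cup Y)$ has dropped by 2 and $d_{G_0}(X,Y)$ by 1, with the same result. If it has none, the left-hand side is unchanged, but $P$ did not use $e$ and hence was not tight. In all cases the new left-hand side is at most $\gamma-1$. By induction the new instance has a cover fitting the reduced specification. Adding $e$ to it gives the required cover.
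\end{proof}

\subsection{Reduction to subpartitions}

\begin{lemma}\label{lem:plain}
If $w$ is strongly admissible, then the maximum in \eqref{eq:pi} is attained by a plain pattern.
\end{lemma}

\begin{proof}
Among the maximizers $(X',Y,\cB)$, choose one with $|X'|$ maximum and, subject to this, with $\cB$ of minimum size. Then all members of $\cB$ have positive demand.

Let $(A,Z)$ and $(A',Z')$ be any two members with $Z\cap Z'\ne\emptyset$. Edge-disjointness gives $A\cap A'=\emptyset$. If \eqref{eq:super} held for $Z,Z'$, we would have
\[
h(A,Z)+h(A',Z')\le h(A\cup A',Z\cap Z')+h(\emptyset,Z\cup Z')\le h(A\cup A',Z\cap Z'),
\]
and the two members could be replaced by the single block $(A\cup A',Z\cap Z')$. If \eqref{eq:nega} held, they could be replaced by $(A,Z-Z')$ and $(A',Z'-Z)$. Either replacement gives a maximizer of smaller size. So both inequalities fail for every such pair. In particular, the head of a member never includes the head of another.

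Suppose that such a pair exists. By \eqref{eq:hyp}, the set $R:=T-(Z\cup Z')$ has at most $\delta-2$ elements, and it includes $Y$. Fix $s\in A$, and consider the members other than $(A,Z)$ whose tails contain $s$. The block $(A',Z')$ is not among them. Their heads are disjoint from one another and from $Z$, and none is a subset of $Z'$, so each of them intersects $R-Y$. Hence $s$ lies in at most $1+|R-Y|$ tails.

Delete $s$ from all tails and add it to $X'$. The value of the pattern drops by at most
\[
1+|R-Y|+d_{G_0}(\{s\},Y)\le1+|R|\le\delta-1\le w(s),
\]
while $\wt w(X'-X)$ grows by $w(s)$. This contradicts the maximality of $|X'|$.

The heads therefore form a subpartition of $T-Y$. Enlarging the tail of each member $(A,Z)$ to $S-X'-\Gamma_{H_0}(Z)$ does not decrease its demand, and it yields a plain pattern.
\end{proof}

Applying the lemma to $w=m_S$, we obtain the following.

\begin{corollary}\label{cor:spec}
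If $m_S$ is strongly admissible, it suffices to require \eqref{eq:spec} for plain patterns. In particular, Part (A) of Theorem \ref{thm:BF} holds for every positively $(\delta-1)$-crossing skew-supermodular function $p_T\le|S|$, provided that $m_S\ge\delta$.\qed
\end{corollary}

For $\delta=0$ and positively intersecting supermodular $p_T$, the first assertion is, by \eqref{eq:plain}, the main theorem of \cite{BF2}.

\subsection{{\bf NP}-completeness beyond the threshold}

Some assumption on the degrees is needed. Let $|T|=3$, $m_T\equiv1$ and $m_S=(1,2)$, and let $p_T$ be 2 on the two-element sets and 0 elsewhere. No two subsets of $T$ are crossing, and \eqref{eq:minform} holds. But in any bigraph fitting $m$, the two neighbours of the node of degree 2 form a set with only one neighbour. The next theorem shows that no other good characterization can be expected in this range.

\begin{theorem}\label{thm:np}
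For every fixed $\delta\ge1$, the following problem is {\bf NP}-complete. Given a degree-specification $m$ with $m_S\ge\delta$ and a non-negative, positively $\delta$-crossing supermodular function $p_T$, presented by a list of its positive values, decide whether some simple bigraph fits $m$ and covers $p_T$. This remains true if no two of the listed sets are $\delta$-crossing.
\end{theorem}

\begin{proof}
Membership in {\bf NP} is clear. It suffices to prove hardness for $\delta=1$. Indeed, given such an instance, add $\delta-1$ nodes of prescribed degree $|S|$ to $T$, increase $m_S$ by $\delta-1$, and keep the list. The new nodes must be adjacent to all of $S$, so the answer does not change. Two listed sets are $\delta$-crossing in the new ground-set exactly if they were crossing in the old one.

We reduce from the node cover problem \cite{Karp}. Given are a graph with node-set $W$ and edges $e_1,\dots,e_L$ $(L\ge1)$, and an integer $\tau$ with $0\le\tau<|W|$. The question is whether some set of $\tau$ nodes meets every edge. Let $I_u:=\{i:u\in e_i\}$ for $u\in W$.

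The set $T$ consists of
\begin{itemize}
\item a {\bf special} node $t_u$ with $m_T(t_u)=1$ for each $u\in W$;
\item a set $Q_{u,i}$ of two nodes with $m_T$-value $i$ for each $u\in W$ and $i\in I_u$;
\item two further nodes with $m_T$-value $L+1$.
\end{itemize}
Let $n_i$ be the number of nodes $t$ with $m_T(t)\ge i$. Thus $n_1=4L+2+|W|$, and $n_i=4(L+1-i)+2$ for $2\le i\le L+1$. Let $S:=S_0\cup S_1$, where $S_1$ consists of $\tau$ nodes with $m_S$-value 1, and $S_0=\{s_1,\dots,s_{L+1}\}$ with
\[
m_S(s_1):=n_1-\tau-1,\qquad m_S(s_i):=n_i\quad(2\le i\le L),\qquad m_S(s_{L+1}):=n_{L+1}+1=3.
\]
This sequence is decreasing, and $\wt m_S(S)=\sum_in_i=\wt m_T(T)$. With $\Lambda_j:=\sum_{t\in T}(m_T(t)-j)^+=\sum_{i>j}n_i$, we have
\begin{equation}\label{eq:Lambda}
\sum_{i>j}m_S(s_i)=\Lambda_j+1\qquad(1\le j\le L).
\end{equation}
For $u\in W$ and $i\in I_u$, let
\[
Z_{u,i}:=\{t_u\}\cup\bigcup\{Q_{u,i'}:i'\in I_u,\ i'\le i\},\qquad p_T(Z_{u,i}):=i+1.
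\]
Let $p_T(T-t):=|S|$ for every non-special $t\in T$, and let $p_T$ be zero elsewhere. The sets $Z_{u,i}$ form a laminar family and a set $T-t$ crosses no set, so no two listed sets are crossing.

Suppose that a simple bigraph fits $m$ and covers $p_T$. The sets $T-t$ force the only neighbour of each node of $S_1$ to be special. Hence $C:=\{u\in W:t_u\text{ is adjacent to }S_1\}$ has $\tau$ elements. Assume that $C$ misses an edge $e_j=uv$, and let $S':=\{s_{j+1},\dots,s_{L+1}\}$. A node $t$ with $m_T(t)>j$ has all its neighbours in $S_0$, so it sends at least $m_T(t)-j$ edges to $S'$. The disjoint sets $Z_{u,j}$ and $Z_{v,j}$ contain no such node. Each of them has at least $j+1$ neighbours, all in $S_0$, so each sends an edge to $S'$. Thus $S'$ receives at least $\Lambda_j+2$ edges, contradicting \eqref{eq:Lambda}. Therefore $C$ meets every edge.

Conversely, let $C$ be a set of $\tau$ nodes meeting every edge. Let $m'_T$ arise from $m_T$ by setting $m'_T(t_u):=0$ for $u\in C$. Let $p'_T(Z_{u,i}):=i+1$ for $u\notin C$ and $i\in I_u$, and let $p'_T$ be zero elsewhere. Then $p'_T\le|S_0|$, and $p'_T$ is positively intersecting supermodular by laminarity. We verify \eqref{eq:BFA} for these data on $S_0\cup T$. For $|X|=j$ it suffices to show that
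\begin{equation}\label{eq:verify}
\sum_{t\in Y}(m'_T(t)-j)+\sum_{Z\in\cT}(p'_T(Z)-j)\le\sum_{i>j}m_S(s_i).
\end{equation}
The inequality $p'_T(Z)-j\le\sum_{t\in Z}(m'_T(t)-j)^+$ is trivial if $p'_T(Z)\le j$. It holds for $Z=Z_{u,i}$ with $i>j$, because $Q_{u,i}$ contributes $2(i-j)\ge i+1-j$ to the right-hand side. The only remaining sets are the $Z_{u,j}$ with $u\in e_j-C$, for which it fails by 1. There is at most one such set if $1\le j\le L$, and then \eqref{eq:verify} follows from \eqref{eq:Lambda}. There is none if $j=0$ or $j=L+1$. In these two cases the left-hand side of \eqref{eq:verify} is at most $\wt{m'_T}(T)=\wt m_S(S_0)$ and at most 0, respectively, as required.

Theorem \ref{thm:BF} now provides a simple bigraph on $S_0\cup T$ which covers $p'_T$ and has degrees $m_S$ and $m'_T$. Add a perfect matching between $S_1$ and $\{t_u:u\in C\}$. The resulting bigraph fits $m$. For $u\in C$, the set $Z_{u,i}$ has one neighbour in $S_1$ and, through $Q_{u,i}$, at least $i$ neighbours in $S_0$. For non-special $t$, every node of $S$ has a neighbour in $T-t$, since the degrees in $S_0$ are at least 3. Hence $p_T$ is covered.
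\end{proof}

\section{The master base-polyhedron}\label{sec:master}

In the basic case with intersecting supermodular $p_T$, B\'erczi and Frank \cite{BF1} showed that the degree vectors of the covers, with the signs on $T$ reversed, are the integral points of a base-polyhedron. We prove the same in the present model for the covers whose degrees in $S$ are bounded below by an admissible function.

Let $w$ be admissible, with $w(s)\le d_{G_0}(s)$ for every $s\in S$. Define a set-function $b_w$ on $V$ by
\[
b_w(X\cup(T-Y)):=-\pi_w(X,Y)\qquad(X\subseteq S,\ Y\subseteq T).
\]

\begin{theorem}\label{thm:sub}
The function $b_w$ is submodular on all pairs, and $b_w(\emptyset)=b_w(V)=0$.
\end{theorem}

\begin{proof}
A pattern $(X',Y,\cB)$ with $X'=S$ or $Y=T$ has no block of positive demand. Hence $\pi_w(S,\emptyset)=0$ and $\pi_w(\emptyset,T)=\max_{X'}[\wt w(X')-d_{G_0}(X',T)]=0$.

Submodularity amounts to
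\begin{equation}\label{eq:pisuper}
\pi_w(X_1,Y_1)+\pi_w(X_2,Y_2)\le\pi_w(X_1\cap X_2,Y_1\cup Y_2)+\pi_w(X_1\cup X_2,Y_1\cap Y_2).
\end{equation}
For $j=1,2$, let $P_j=(X'_j,Y_j,\cB_j)$ attain $\pi_w(X_j,Y_j)$. Lemma \ref{lem:key} with $K=N=2$ gives
\[
\sigma(P_1)+\sigma(P_2)\le\pi_w(X'_1\cap X'_2,Y_1\cup Y_2)+\pi_w(X'_1\cup X'_2,Y_1\cap Y_2).
\]
Add to this the identity
\[
\wt w(X'_1-X_1)+\wt w(X'_2-X_2)=\wt w((X'_1\cap X'_2)-(X_1\cap X_2))+\wt w((X'_1\cup X'_2)-(X_1\cup X_2)).
\]
By \eqref{eq:pi}, we have $\wt w(X'-X)+\pi_w(X',Y)\le\pi_w(X,Y)$ whenever $X\subseteq X'$, and \eqref{eq:pisuper} follows.
\end{proof}

\begin{corollary}\label{cor:master}
For an integral vector $m=(m_S,m_T)$, the vector $(m_S,-m_T)$ belongs to ${\bf B}(b_w)$ if and only if $m_S\ge w$ and $m$ is the degree vector of a cover.
\end{corollary}

\begin{proof}
Membership in ${\bf B}(b_w)$ means that $\wt m_S(S)=\wt m_T(T)=:\gamma$ and
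\begin{equation}\label{eq:member}
\wt m_S(X)+\wt m_T(Y)+\pi_w(X,Y)\le\gamma\quad\text{for all }X\subseteq S,\ Y\subseteq T.
\end{equation}
By Lemma \ref{lem:nec}, this holds for the degree vector of a cover with $m_S\ge w$. Conversely, assume \eqref{eq:member}. From $\pi_w(S-s,\emptyset)\ge w(s)$ we get $m_S(s)\ge w(s)$, and from $\pi_w(\emptyset,T-t)\ge0$ we get $m_T(t)\ge0$. So $m$ is a degree-specification and $m_S$ is admissible. As \eqref{eq:member} implies \eqref{eq:spec}, Theorem \ref{thm:spec} provides the cover.
\end{proof}

\section{Bounds on the degrees and on the edge-number}\label{sec:bounds}

\subsection{The main theorem}

We say that a fractional cover $x$ meets the bounds if $f\le d_x\le g$ and $\alpha\le\wt x(E_0)\le\beta$.

\begin{theorem}\label{thm:main}
Let $p_T\le r_S(S)$ be positively $(\delta-1)$-crossing skew-supermodular, and let $(f,g,\alpha,\beta)$ be bounds with $f_S(s)+d_{H_0}(s)\ge\delta$ for every $s\in S$. The following are equivalent.
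\begin{itemize}
\item[{\bf (A)}] There is a cover meeting the bounds.
\item[{\bf (B)}] There is a fractional cover meeting the bounds.
\item[{\bf (C)}] $\sigma(P)\le\theta(X,Y)$ for every pattern $P=(X,Y,\cB)$.
\end{itemize}
If, in addition, $f_S\ge\delta-1$, then they are also equivalent to
\begin{itemize}
\item[{\bf (D)}] For all $X\subseteq S$, $Y\subseteq T$ and all subpartitions $\cT$ of $T-Y$,
\[
\sum_{Z\in\cT}\big[p_T(Z)-r_S(X\cup\Gamma_{H_0}(Z))\big]-d_{G_0}(X,Y)\le\theta(X,Y).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(A) $\Rightarrow$ (B) is part of Lemma \ref{lem:nec}.

(B) $\Rightarrow$ (C). Since $\wt x(E_0)=\wt d_x(S)=\wt d_x(T)$, we have
\begin{equation}\label{eq:four}
\begin{split}
\wt d_x(S-X)-\wt d_x(Y)&=\wt d_x(T-Y)-\wt d_x(X)\\
&=\wt d_x(S-X)+\wt d_x(T-Y)-\wt x(E_0)=\wt x(E_0)-\wt d_x(X)-\wt d_x(Y).
\end{split}
\end{equation}
If $x$ meets the bounds, these four expressions are at most the respective terms of \eqref{eq:theta}. Thus
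\begin{equation}\label{eq:slack}
\wt x(E_0)-\wt d_x(X)-\wt d_x(Y)\le\theta(X,Y),
\end{equation}
and (C) follows from \eqref{eq:nec}.

(C) $\Rightarrow$ (A). Let $w:=f_S$, which is admissible. The pattern $(\{s\},T,\emptyset)$ and the second term of \eqref{eq:theta} give $w(s)\le d_{G_0}(s)$, so Section \ref{sec:master} applies. If $P=(X',Y,\cB)$ attains $\pi_w(X,Y)$, then (C) and \eqref{eq:mono} yield
\begin{equation}\label{eq:pitheta}
\pi_w(X,Y)=\wt f_S(X'-X)+\sigma(P)\le\wt f_S(X'-X)+\theta(X',Y)\le\theta(X,Y).
\end{equation}
Put $f':=(f_S,-g_T)$ and $g':=(g_S,-f_T)$. For $U=X\cup(T-Y)$, the four numbers in Theorem \ref{thm:gpol} are the negatives of the four terms of \eqref{eq:theta}. Hence \eqref{eq:pitheta} is exactly the condition of that theorem for $b=b_w$. We obtain an integral point $(m_S,-m_T)$ of ${\bf B}(b_w)$ with $f\le m\le g$ and $\alpha\le\wt m_S(S)\le\beta$. By Corollary \ref{cor:master}, $m$ is the degree vector of a cover.

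Finally, by \eqref{eq:plain}, condition (D) is the restriction of (C) to plain patterns. The pattern $(\{s\},T,\emptyset)$ is plain. If $f_S\ge\delta-1$, then the pattern $P$ in \eqref{eq:pitheta} can also be chosen plain, by Lemma \ref{lem:plain}. In this case the argument above derives (A) from (D).
\end{proof}

In the basic case we arrive at the result described in the introduction.

\begin{corollary}\label{cor:main}
Let $p_T\le|S|$ be positively $(\delta-1)$-crossing skew-supermodular, and let $f_S\ge\delta$. A simple bigraph covering $p_T$ and meeting the bounds exists if and only if \eqref{eq:BFB} holds. In particular, this is true for positively intersecting skew-supermodular functions with no restriction on the bounds, and for positively crossing supermodular functions when $f_S\ge2$.\qed
\end{corollary}

The linking property proved in \cite{BF1} extends as well.

\begin{corollary}\label{cor:link}
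Assume \eqref{eq:hyp}, and let $0\le f\le g$ be integral with $f_S$ admissible. Suppose that one cover has degrees at most $g_S$ on $S$ and at least $f_T$ on $T$, and that another has degrees at least $f_S$ on $S$ and at most $g_T$ on $T$. Then some cover $G$ satisfies $f\le d_G\le g$.
\end{corollary}

\begin{proof}
By \eqref{eq:nec} and \eqref{eq:four}, the two covers show that $\sigma(P)$ is at most the first and the second term of \eqref{eq:theta}, respectively. For small enough $\alpha$ and large enough $\beta$, the other two terms play no role. Thus (C) holds.
\end{proof}

\subsection{Algorithmic aspects}

Under the hypotheses of Theorem \ref{thm:main}, call a polytope $Q\subseteq[0,1]^{E_0}$ a {\bf relaxation} if all its points are fractional covers meeting the bounds, and it contains the incidence vector of every cover meeting the bounds.

\begin{theorem}\label{thm:alg}
Suppose that a relaxation is described by inequalities of polynomial encoding length which can be separated in polynomial time. Then one can find a cover meeting the bounds, or decide that there is none, in polynomial time. This applies when $p_T$ is given by a list of its positive values and the matroid by a rank oracle.
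\end{theorem}

\begin{proof}
We first show that if some $x\in Q$ equals 1 on $E_1\subseteq E_0$, then some cover meeting the bounds includes $E_1$. Move $E_1$ to $H_0$, and replace the bounds by
\[
\big((f-d_{E_1})^+,\ g-d_{E_1},\ \alpha-|E_1|,\ \beta-|E_1|\big).
\]
The new lower bound on $S$ is admissible for the new initial bigraph. The restriction of $x$ to $E_0-E_1$ satisfies (B) in the new instance. So (A) holds there, and we add $E_1$ to the resulting cover.

By the ellipsoid method \cite{GLS}, we can test for any $E_1$ whether $Q$ has a point equal to 1 on $E_1$. If $Q=\emptyset$, there is no solution. Otherwise, start with $E_1=\emptyset$, scan the edges of $G_0$ once, and add $e$ to $E_1$ whenever $E_1+e$ passes the test. The final set $E_1$ is included in a solution. Any further edge of that solution would have been added during the scan, so $E_1$ is itself a solution.

For the last assertion, let $Q$ consist of all fractional covers meeting the bounds. The block inequalities are separated by minimizing, for each listed set $Z$, the submodular function $A\mapsto\wt x(A\times Z)+r_S(S-A)$ over the subsets of $S-\Gamma_{H_0}(Z)$. This takes polynomial time \cite{GLS}.
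\end{proof}

\section{Degree-constrained highly connected digraphs}

Let $k\ge1$, and let $W$ be a set of $n\ge k+1$ nodes. A digraph is {\bf simple} if it has no loops and no two arcs with the same tail and head. A digraph on $W$ is {\bf $k$-connected} if it remains strongly connected after deleting any set of fewer than $k$ nodes. By Menger's theorem, such a digraph has $k$ internally disjoint and arc-disjoint paths from any node to any other.

Let $S$ and $T$ be two copies of $W$, and represent an arc $uv$ by the edge joining the copy of $u$ in $S$ to the copy of $v$ in $T$. We identify subsets of $S$ and of $T$ with subsets of $W$. Bounds $(f,g,\alpha,\beta)$ then constrain the out-degrees (by $f_S,g_S$), the in-degrees (by $f_T,g_T$), and the number of arcs.

\subsection{The augmentation problem}

Let $D_0$ be a simple digraph on $W$. For $X,Y\subseteq W$, let $\overline d_0(X,Y)$ be the number of pairs $(u,v)\in X\times Y$ with $u\ne v$ which are not arcs of $D_0$. Call $(A,Z)$ a {\bf one-way pair} if $A$ and $Z$ are disjoint non-empty subsets of $W$, $|Z|\le n-k$, and no arc of $D_0$ goes from $A$ to $Z$. A family of such pairs is {\bf independent} if the sets $A\times Z$ are pairwise disjoint.

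The out-degrees of a $k$-connected digraph are at least $k$. We therefore lose nothing by assuming that
\begin{equation}\label{eq:out}
f_S(u)+d^+_{D_0}(u)\ge k\quad\text{for every }u\in W,
\end{equation}
where $d^+_{D_0}$ denotes the out-degree in $D_0$.

\begin{theorem}\label{thm:aug}
Assume \eqref{eq:out}. There is a digraph $D$ on $W$ meeting the bounds such that $D_0+D$ is simple and $k$-connected if and only if
\[
\sum_{(A,Z)\in\cB}\big[k-|W-(A\cup Z)|\big]-\overline d_0(X,Y)\le\theta(X,Y)
\]
for all $X,Y\subseteq W$ and all independent families $\cB$ of one-way pairs with $A\subseteq W-X$ and $Z\subseteq W-Y$. Such a digraph can be found in polynomial time if it exists.
\end{theorem}

\begin{proof}
Let $H_0$ consist of the edges representing $D_0$ and of the $n$ edges joining the two copies of each node. The subgraphs of $G_0$ represent exactly the digraphs $D$ for which $D_0+D$ is simple. Take the free matroid, and let
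\begin{equation}\label{eq:pk}
p_T(Z):=\begin{cases}|Z|+k&\text{if }1\le|Z|\le n-k,\\0&\text{otherwise.}\end{cases}
\end{equation}
Then $p_T\le|S|$. The union of two $k$-crossing sets has at most $n-k$ elements, so they satisfy \eqref{eq:super} with equality. Hence \eqref{eq:hyp} holds for $\delta=k+1$, and $f_S$ is admissible by \eqref{eq:out}.

The bigraph of $D$ is a cover precisely if, in $D_0+D$, every set $Z$ with $1\le|Z|\le n-k$ has at least $k$ in-neighbours outside $Z$. This is equivalent to $k$-connectivity. Indeed, if such a set has fewer than $k$ outside in-neighbours, then deleting them leaves a node outside $Z$ from which $Z$ is not reachable. Conversely, if $D_0+D$ is not $k$-connected, then $W$ splits into sets $A,C,Z$ with $A,Z\ne\emptyset$, $|C|<k$, and no arc from $A$ to $Z$. As $n\ge k+1$, we can move nodes into $C$ until $|C|=k-1$, keeping $A$ and $Z$ non-empty. Then $|Z|\le n-k$, and all outside in-neighbours of $Z$ lie in $C$.

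Every block of positive demand is a one-way pair, and every one-way pair $(A,Z)$ is a block of demand $k-|W-(A\cup Z)|$. Also, $d_{G_0}(X,Y)=\overline d_0(X,Y)$. The stated condition is thus equivalent to (C) of Theorem \ref{thm:main}.

For the algorithm, extend $x\in[0,1]^{E_0}$ by the value 1 on the arcs of $D_0$. Let $Q$ consist of the vectors $x$ that meet the bounds and whose extension $x'$ satisfies
\[
\wt{x'}(A\times Z)+|W-(A\cup Z)|\ge k\quad\text{for all disjoint non-empty }A,Z\subseteq W.
\]
These are the inequalities of \cite{FJ}. They imply the block inequalities, and every solution satisfies them by Menger's theorem. So $Q$ is a relaxation. They are separated by one minimum cut computation, with arc capacities $x'$ and unit node capacities, for each ordered pair of nodes. Theorem \ref{thm:alg} applies.
\end{proof}

\subsection{The synthesis problem}

When $D_0$ has no arcs, the independent families can be eliminated. This answers the question raised in the introduction of \cite{BF3}, where the case of exactly prescribed degrees was settled. Since all in- and out-degrees must be at least $k$, we may assume $f\ge k$.

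\begin{theorem}\label{thm:syn}
Let $f\ge k$. There is a simple $k$-connected digraph on $W$ meeting the bounds if and only if
\begin{align}
|X\cap Y|-|X||Y|&\le\theta(X,Y)\quad\text{for all }X,Y\subseteq W,\label{eq:syn1}\\
k-|X||Y|&\le\theta(X,Y)\quad\text{for all distinct proper subsets $X,Y$ of }W.\label{eq:syn2}
\end{align}
\end{theorem}

\begin{proof}
Necessity. Let $D$ be such a digraph, and let $d(X,Y)$ denote the number of its arcs with tail in $X$ and head in $Y$. For the incidence vector of $D$, inequality \eqref{eq:slack} reads
\[
d(W-X,W-Y)-d(X,Y)\le\theta(X,Y).
\]
By simplicity $d(X,Y)\le|X||Y|-|X\cap Y|$, and \eqref{eq:syn1} follows. If $X$ and $Y$ are distinct proper subsets, there are distinct nodes $u\notin X$ and $v\notin Y$. Of $k$ internally disjoint paths from $u$ to $v$, at least $k-|X\cap Y|$ avoid $X\cap Y$. On each of these, the first arc with head outside $Y$ has its tail outside $X$. Hence $d(W-X,W-Y)\ge k-|X\cap Y|$, and \eqref{eq:syn2} follows.

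Sufficiency. Use the construction of the preceding proof with no initial arcs. Since $f_S\ge k=\delta-1$, it is enough to verify (D) of Theorem \ref{thm:main}. Its left-hand side is
\[
\sigma=|X\cap Y|-|X||Y|+\sum_{Z\in\cT}\big[p_T(Z)-|X\cup Z|\big].
\]
We may assume that every term of the sum is positive. Then each $Z\in\cT$ has $|Z|\le n-k$, and its term is $k-|X|+|X\cap Z|$. Let $q:=|\cT|$. If $q=0$, we are done by \eqref{eq:syn1}, so let $q\ge1$. The members of $\cT$ are disjoint subsets of $W-Y$, whence
\[
\sigma\le|X|-|X||Y|+q\,(k-|X|).
\]

Suppose that $|X|\ge k$. Then $\sigma\le k-|X||Y|$. Take a member $Z$ of $\cT$. As its term is positive, $Z$ intersects $X$, and $X\ne W$ since $k-n+|Z|\le0$. As $Z\subseteq W-Y$, we also have $Y\ne W$ and $Y\ne X$. Thus \eqref{eq:syn2} gives $\sigma\le\theta(X,Y)$.

Suppose that $|X|<k$. Using $q\le n-|Y|$, then \eqref{eq:syn1} for the pair $(X,W)$, and finally \eqref{eq:mono}, we get
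\[
\sigma\le|X|-n|X|+k\,(n-|Y|)\le\theta(X,W)+\wt f_T(W-Y)\le\theta(X,Y).\qedhere
\]
\end{proof}

\begin{remark}
The function \eqref{eq:pk} can also be used without the initial matching. For $k=1$, the simple bigraphs covering it correspond to the fully indecomposable $(0,1)$-matrices, whose line sums were characterized by Brualdi \cite{Brualdi}; see \cite{BF3} for an extension to higher connectivity. For any $k$, a bigraph covering \eqref{eq:pk} has all its degrees in $S$ at least $k+1$, since every $(n-k)$-element subset of $T$ is adjacent to the whole of $S$. So the assumption $f_S\ge k+1$ costs nothing, and Corollary \ref{cor:main} solves the degree-constrained problem for these bigraphs too.
\end{remark}

\section{Hyperedges of prescribed sizes}

A hypergraph on $T$, with repeated hyperedges allowed, {\bf weakly covers} $p_T$ if each $Z\subseteq T$ is met by at least $p_T(Z)$ hyperedges. This says that its incidence bigraph covers $p_T$. It {\bf strongly covers} $p_T$ if, for each $Z$, at least $p_T(Z)$ hyperedges meet both $Z$ and $T-Z$.

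Suppose that $p_T$ is {\bf symmetric skew-supermodular}, that is, $p_T(Z)=p_T(T-Z)$ for all $Z$ and every pair of sets satisfies \eqref{eq:super} or \eqref{eq:nega}. Augmenting a hypergraph to meet local edge-connectivity requirements is the problem of strongly covering such a function \cite{Sz}. At least $k:=\max p_T$ hyperedges are needed, and we assume $k\ge1$.

\begin{lemma}[Bern\'ath and Kir\'aly \cite{BK}]\label{lem:BK}
If a hypergraph with exactly $k=\max p_T$ hyperedges weakly covers a symmetric skew-supermodular function $p_T$, then it strongly covers $p_T$.
\end{lemma}

Bern\'ath and Kir\'aly used this to find strong covers whose hyperedge sizes differ by at most one. We can now allow any sizes.

\begin{theorem}\label{thm:hyp}
Let $p_T$ be symmetric skew-supermodular with maximum $k$. Let $\mu_1,\dots,\mu_k$ be positive integers, and let $m_T:T\to{\bf Z}_+$ satisfy $\wt m_T(T)=\mu_1+\dots+\mu_k$. There is a hypergraph with degree function $m_T$ and hyperedge sizes $\mu_1,\dots,\mu_k$ which strongly covers $p_T$ if and only if
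\[
\wt m_T(Y)+\wt p_T(\cT)\le\sum_{j=1}^k\min\{\mu_j,\,|Y|+|\cT|\}
\]
for every $Y\subseteq T$ and every subpartition $\cT$ of $T-Y$.
\end{theorem}

\begin{proof}
Let $S:=\{s_1,\dots,s_k\}$ and $m_S(s_j):=\mu_j$. The stated condition is \eqref{eq:minform}. By Corollary \ref{cor:spec} with $\delta=0$, it is equivalent to the existence of a weak cover with the given degrees and sizes. Every strong cover is a weak one, and Lemma \ref{lem:BK} gives the converse.
\end{proof}

If the sizes $\mu_j$ differ by at most one, the right-hand side equals $\min\{\wt m_T(T),\,k(|Y|+|\cT|)\}$. The condition then follows from the plainly necessary inequalities $m_T\le k$ and $\wt m_T\ge p_T$, and we recover the nearly uniform covers of \cite{BK}.

\end{document}
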